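\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{JKO Steps with Nonlocal Interactions in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an entropically regularized Jordan--Kinderlehrer--Otto (JKO) step for the Poisson--Nernst--Planck system on a grid with $N$ cells can be computed in $N^{1+o(1)}$ arithmetic operations, in any dimension. The time step, the regularization, the Debye length, and the tolerance enter only through polylogarithmic factors. The method combines the transport of all species and their electric field in one sparse network, in which the commodity is charge. This network defines a lower model of the dual objective. Two linear minimum-cost flow problems then give a step that contracts the dual gap by $1-1/(34d)$ in dimension $d$, together with a computable stopping test. The rate is global and involves no curvature constant. The same operation count holds for Riesz and screened interactions between the Dirac and Coulomb kernels and, in fixed dimension, for granular media with a Gaussian kernel of fixed width, with polylogarithmic dependence on the interaction strength. Other convex interactions are handled by an accelerated outer iteration. With linear diffusion and a bounded kernel, its rate does not depend on the mesh, the time step, or the regularization.
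\end{abstract}

\section{Introduction}

We consider one entropically regularized Jordan--Kinderlehrer--Otto (JKO) step \cite{JKO,Peyre,CDPS} for $S$ species on a uniform grid with $N=n^d$ cells:
\begin{equation}\label{intro:jko}
\min_{\rho}\ F(\rho)+T(\rho),\qquad
T(\rho)=\frac1\tau\sum_{s=1}^S\mathrm{OT}_\varepsilon(a_s,\rho_s).
\end{equation}
Here $a_s$ is the previous state, $\tau$ is the step parameter, and $\mathrm{OT}_\varepsilon$ is the quadratic transport cost with entropic regularization $\varepsilon$. The energy $F$ is convex and nonlocal. The main example is the Poisson--Nernst--Planck (PNP) energy \cite{KMX}, whose Coulomb term scales like $\lambda^{-2}$ with the Debye length $\lambda$.

Chen and Xu \cite{CX} solve \eqref{intro:jko} by accelerating the generalized conditional gradient (GCG) method \cite{BLM}, which linearizes $F$ and calls the oracle $\nabla T^*$. They prove global linear convergence and, after an initial phase, a bound of $O(\sqrt{L_\star}\log(1/\delta))$ iterations for accuracy $\delta$. Here $L_\star$ is a relative curvature at the minimizer. Two costs remain. The constant $L_\star$ grows with $\tau$ and with $1/\lambda$, and it exceeds $10^5$ in their experiments. In addition, each of their oracle calls takes order $N^{1+1/d}$ operations.

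We remove both costs. Theorem~\ref{thm:complexity} shows that the whole PNP step takes
\begin{equation}\label{intro:cost}
(SN)^{1+o(1)}\log^{O(1)}(B/\delta)
\end{equation}
operations, where $B$ bounds the data, the parameters $\tau,\varepsilon,\lambda$, and their reciprocals. For fixed $d$ and $S$ and polynomially bounded $B/\delta$, this is asymptotically less than the cost of one oracle call in \cite{CX}. The previous state needs no regularity and no lower bound. The same count holds for Riesz interactions and for the granular-media energy of \cite{CX}.

Like GCG, the method minimizes a lower model and takes a relaxed step. Unlike GCG, it keeps the Coulomb term in the model. Divide the transport potential of each species by its valence. Apart from $T^*$, the dual objective $f$ is then a sum of convex functions of potential differences along the edges of one graph. At a dual point $p$, we replace $T^*$ by a sparse function of the same kind. The resulting model $M_p$ depends on an increment $\bar\omega$ of $p$ and on auxiliary potentials, together denoted by $\omega$. It satisfies
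\begin{equation}\label{intro:model}
\inf_\omega M_p(\omega)\leq\min f,\qquad
f\Bigl(p+\frac{\bar\omega}{8d}\Bigr)\leq\Bigl(1-\frac1{8d}\Bigr)f(p)+\frac1{8d}M_p(\omega)+\eta,
\end{equation}
and its size is logarithmic in $1/\eta$. The second inequality holds for increments of every size. Thus the step length depends only on $d$.

Earlier solvers for JKO steps include scaling iterations \cite{Peyre}, the back-and-forth method \cite{JLL}, and primal--dual methods for dynamic formulations \cite{CCWW}, recently developed for PNP in \cite{WZZW}. For a separable quadratic penalty, Genans \cite{Genans} obtains a local accelerated rate with iteration count of order $\varepsilon^{-1/2}$. Low-rank kernel approximation gives near-linear cost in $N$ for transport with fixed marginals, but with polynomial dependence on $1/\varepsilon$ \cite{ABRW}. The closest high-accuracy results also concern fixed marginals. The flow algorithms of \cite{CKLPPS,Det} solve entropic transport in time almost linear in the $N^2$ kernel entries. For $\varepsilon=0$, combining them with the layered graph of Auricchio et al.\ \cite{ABGV} gives $N^{1+1/d+o(1)}$ time on grids \cite{JP}. We know of no earlier bound of the form \eqref{intro:cost} for a JKO step with a nonlocal energy.

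We use the flow algorithm of \cite{Det} as a black box and the axis-by-axis splitting of \cite{ABGV}. The kernel decomposition combines monotone matrix searching \cite{SMAWK} with the dyadic grouping of fast Laplace transforms \cite{Rokhlin}; see \cite{IM} for related fast evaluation with relative accuracy. Piecewise linear reductions of convex network problems are classical \cite{HS,AHO}, and so are equivalent circuits for linearized electrodiffusion \cite{JM}. Our contribution is a sparse network model of the full nonlinear step, interaction included, that satisfies \eqref{intro:model}. The results are complexity bounds, and we report no experiments.

Section~\ref{sec:dual} derives the dual problem, and Section~\ref{sec:method} builds the model and the algorithm. Section~\ref{sec:analysis} proves the rate and the operation count. Section~\ref{sec:applications} treats specific energies, and Section~\ref{sec:conclusion} lists open questions.

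\section{Dual network formulation of the JKO step}\label{sec:dual}

\subsection{Problem setting}

Let $n\geq2$, $h=1/n$, and $X=\{h/2,3h/2,\ldots,1-h/2\}^d$. Write $\Delta$ for the set of probability vectors on $X$, and fix $a_1,\ldots,a_S\in\Delta$. A matrix, not necessarily square, is \emph{stochastic} if it is nonnegative with unit row sums. Set $c(x,y)=|x-y|^2/\tau$ and $\sigma=\varepsilon/\tau$. After dropping a constant, the regularizer in \eqref{intro:jko} is $T(\rho)=\sum_sT_s(\rho_s)$, where
$$
T_s(\rho_s):=\min\Bigl\{\sum_{x,y}a_s(x)P(x,y)\bigl[c(x,y)+\sigma\log P(x,y)\bigr]:\ P\text{ stochastic},\ P^\top a_s=\rho_s\Bigr\}.
$$
The domain of $T_s$ is $\Delta$, and its conjugate satisfies
\begin{equation}\label{eq:conjugate}
\begin{aligned}
T_s^*(v)&=\sigma\sum_xa_s(x)\log\sum_ye^{(v(y)-c(x,y))/\sigma},\\
\langle b,\nabla^2T_s^*(v)b\rangle&=\frac1\sigma\sum_xa_s(x)\Var_x(b).
\end{aligned}
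\end{equation}
Here $\Var_x$ is the variance under the law on $X$ proportional to $e^{(v(\cdot)-c(x,\cdot))/\sigma}$. Since $\Var_x(b)\leq\|b\|_\infty^2$, each $T_s$ is $\sigma$-strongly convex in $\ell^1$. Hence $T$ is $(\sigma/S)$-strongly convex in $\ell^1$.

The electric field is carried by a connected graph $(Z,E)$ with conductances $\kappa_e>0$. An edge $e$ has tail $e^-$ and head $e^+$. The graph Laplacian $\mathcal L$ is given by
$$
\langle\Phi,\mathcal L\Phi\rangle=\sum_{e\in E}\kappa_e\bigl(\Phi(e^+)-\Phi(e^-)\bigr)^2,
$$
and $\mathcal L^\dagger$ is its pseudoinverse. Species $s$ has valence $z_s\neq0$, and its cell $y$ is attached to a node $\iota_s(y)\in Z$. Fix a background charge $q_0\in\R^Z$ with $\langle q_0,\one\rangle+\sum_sz_s=0$. A \emph{network energy} is a function
\begin{equation}\label{eq:energy}
F(\rho)=\sum_{s,y}U_{s,y}(\rho_s(y))+\frac12\langle q(\rho),\mathcal L^\dagger q(\rho)\rangle,\qquad
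q(\rho):=q_0+\sum_{s,y}z_s\rho_s(y)\one_{\{\iota_s(y)\}}.
\end{equation}
The functions $U_{s,y}$ contain the internal energy and the external potential, and equal $+\infty$ outside $[0,1]$. If $Z$ is a single node, there is no field energy. An uncharged species is represented by attaching all its cells to one node and cancelling its charge in $q_0$.

\medskip\noindent
\emph{Assumption {\rm(A)}.} The energy has the form \eqref{eq:energy}. An integer $B\geq2$ bounds $\tau^{\pm1}$, $\varepsilon^{\pm1}$, $|z_s|^{\pm1}$, $\kappa_e^{\pm1}$, and $\|q_0\|_1$. Each $U=U_{s,y}$ is convex on $[0,1]$, with $U(0)=0$ and $|U(t)-U(t')|\leq B|t-t'|^{1/2}$. Its conjugate $U^*(\xi)=\max_{0\leq t\leq1}\{\xi t-U(t)\}$ can be evaluated in $O(1)$ operations.
\medskip

The problem size is $m:=SN+|E|$. An \emph{operation} is a real arithmetic operation, a comparison, or an evaluation of an elementary function. Rounding to an integer is done by binary search and charged accordingly. We write $J=F+T$, with unique minimizer $\rho^\star$ and minimum $J^\star$.

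\begin{lemma}[Equivalent error measures]\label{lem:errors}
Assume {\rm(A)}. Then $\|\mathcal L^\dagger\|_2\leq m^2B$ and, for $\rho\in\Delta^S$,
$$
\frac{\sigma}{2S}\|\rho-\rho^\star\|_1^2\leq J(\rho)-J^\star\leq(mB)^{O(1)}\|\rho-\rho^\star\|_1^{1/2}.
$$
\end{lemma}
\begin{proof}
A unit vector $\Phi$ with zero mean has two entries that differ by at least $|Z|^{-1/2}$. The Cauchy--Schwarz inequality along a path between them gives $\langle\Phi,\mathcal L\Phi\rangle\geq1/(B|Z|^2)$. Since $|Z|\leq m$, this bounds $\mathcal L^\dagger$. The lower bound on $J(\rho)-J^\star$ follows from strong convexity.

For the upper bound, take an optimal plan $a_s(x)P(x,y)$ for $\rho_s^\star$. Scale down the columns with $\rho_s^\star(y)>\rho_s(y)$, and move the removed mass, within its rows, to the deficient columns. This gives a plan for $\rho_s$ at $\ell^1$ distance at most $\|\rho_s-\rho_s^\star\|_1$. The claim follows because $c\leq dB$, the functions $t\log t$ and $U_{s,y}$ are $\frac12$-H\"older on $[0,1]$, and the field energy is $(mB)^{O(1)}$-Lipschitz on $\Delta^S$.
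\end{proof}

\subsection{Dual formulation}

Write the transport potential of species $s$ as $v_s=-z_s\psi_s$. For $p=(\psi_1,\ldots,\psi_S,\Phi)$, with $\psi_s\in\R^X$ and $\Phi\in\R^Z$, define
\begin{equation}\label{eq:dual}
\begin{aligned}
f(p)&:=\sum_sT_s^*(-z_s\psi_s)+f_0(p),\\
f_0(p)&:=\sum_{s,y}U_{s,y}^*\Bigl(z_s\bigl[\psi_s(y)-\Phi(\iota_s(y))\bigr]\Bigr)+\frac12\langle\Phi,\mathcal L\Phi\rangle-\langle q_0,\Phi\rangle.
\end{aligned}
\end{equation}
Every nonlinear term of $f_0$ depends on the difference of two coordinates of $p$, whatever the signs and sizes of the valences. This is why several interacting species lead to a flow problem with a single commodity.

\begin{lemma}[Dual gap and bounded minimizer]\label{lem:dual}
Assume {\rm(A)}, and set $R:=3m^3B^4$. The function $f$ has a minimizer $p^\star$ with $\|p^\star\|_\infty\leq R$, and its minimum is $f^\star=-J^\star$. For every $p$,
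\begin{equation}\label{eq:recovery}
\frac\sigma2\sum_s\|\nabla T_s^*(-z_s\psi_s)-\rho_s^\star\|_1^2\leq f(p)-f^\star.
\end{equation}
\end{lemma}
\begin{proof}
Put $q^\star=q(\rho^\star)$ and $\xi_{s,y}=-v_s(y)-z_s\Phi(\iota_s(y))$. Regrouping terms gives
$$
\begin{aligned}
f(p)+J^\star={}&\sum_s\bigl[T_s^*(v_s)+T_s(\rho_s^\star)-\langle v_s,\rho_s^\star\rangle\bigr]\\
&+\sum_{s,y}\bigl[U_{s,y}^*(\xi_{s,y})+U_{s,y}(\rho_s^\star(y))-\xi_{s,y}\rho_s^\star(y)\bigr]\\
&+\bigl[\tfrac12\langle\Phi,\mathcal L\Phi\rangle+\tfrac12\langle q^\star,\mathcal L^\dagger q^\star\rangle-\langle\Phi,q^\star\rangle\bigr].
\end{aligned}
$$
All brackets are nonnegative; for the last one we use $\langle q^\star,\one\rangle=0$. The uniform state lies in the relative interior of $\Delta^S$ and in the interior of the domain of $F$. The subdifferential sum rule therefore gives $v_s^\star\in\partial T_s(\rho_s^\star)$ such that
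$$
\xi_{s,y}^\star:=-v_s^\star(y)-z_s\Phi^\star(\iota_s(y))\in\partial U_{s,y}(\rho_s^\star(y)),\qquad
\Phi^\star:=\mathcal L^\dagger q^\star.
$$
At the corresponding point $p^\star$ all brackets vanish, so $f^\star=-J^\star$. Strong convexity of $T_s$, applied to the first brackets, gives \eqref{eq:recovery}.

Lemma~\ref{lem:errors} and $\|q^\star\|_1\leq(S+1)B$ give $\|\Phi^\star\|_\infty\leq m^3B^2$. Since $\rho_s^\star=\nabla T_s^*(v_s^\star)$ and $0\leq c\leq dB$, formula \eqref{eq:conjugate} shows that
$$
\rho_s^\star(y)\leq\rho_s^\star(y')\quad\Longrightarrow\quad v_s^\star(y)\leq v_s^\star(y')+dB.
$$
A cell of largest mass has mass at least $1/N$, so comparison with $U_{s,y}(0)$ gives $\xi_{s,y}^\star\geq-BN$ there. A cell of smallest mass has mass at most $1/2$, so comparison with $U_{s,y}(1)$ gives $\xi_{s,y}^\star\leq2B$ there. Comparing any cell with these two yields
$$
\|v_s^\star\|_\infty\leq BN+B\|\Phi^\star\|_\infty+dB\leq3m^3B^3.
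$$
Division by $|z_s|$ gives the bound $R$.
\end{proof}

\section{A relaxed method with a sparse lower model}\label{sec:method}

We first approximate the Gibbs kernel from below by a sparse Markov chain. We then turn the chain into a model of $T_s^*$ and join it to $f_0$.

\subsection{Sparse minorants of the Gibbs kernel}

A small additive error in the kernel is not enough, because a negligible entry can become dominant after a long step. We therefore also preserve the logarithm of every entry within a factor of two.

\begin{lemma}[One grid line]\label{lem:line}
Let $w\in\R^n$, $\beta>0$, and $k\in\mathbb N$ with $k\geq1$. In $O(kn\log^2n)$ operations one can compute $w'\in\R^n$ and stochastic matrices $P,P'$ with $O(kn\log^2n)$ nonzero entries such that
\begin{equation}\label{eq:line}
\max\{K_{ij}^2,\ K_{ij}-2^{-k}\}\leq(PP')_{ij}\leq K_{ij}\leq1,\qquad
K_{ij}:=e^{w_j-w_i'-\beta(i-j)^2}.
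\end{equation}
\end{lemma}
\begin{proof}
Let $H_{ij}=e^{w_j-\bar w_i-\beta(i-j)^2}$, with $\bar w_i$ chosen so that the largest entry of row $i$ is one. If $H_{i_0j_0}=1$, then
\begin{equation}\label{eq:pivot}
H_{ij}=H_{ij_0}H_{i_0j}\,e^{-2\beta(i_0-i)(j-j_0)}.
\end{equation}
In particular, $H_{ij}<1$ whenever $(i_0-i)(j-j_0)>0$.

We partition the matrix recursively. Consider a block of consecutive rows and columns that contains a unit entry in each of its rows, starting with the whole matrix. Scan its middle row $i_0$ to find $\bar w_{i_0}$ and a unit entry $(i_0,j_0)$. Within the block, record the rectangles
$$
\{i\leq i_0\}\times\{j>j_0\},\qquad\{i\geq i_0\}\times\{j<j_0\},\qquad\{(i_0,j_0)\}.
$$
The remaining blocks are $\{i<i_0\}\times\{j\leq j_0\}$ and $\{i>i_0\}\times\{j\geq j_0\}$. By \eqref{eq:pivot}, they again contain a unit entry in each row, and we recurse on the nonempty ones. At each of the $O(\log n)$ levels, the row intervals are disjoint and the column intervals share only endpoints. Hence the side lengths of all recorded rectangles sum to $O(n\log n)$. The same number of operations finds all $\bar w_i$.

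On a recorded rectangle, the exponential in \eqref{eq:pivot} is $e^{-\alpha_i\gamma_j}$, with $\alpha_i=|i-i_0|$ and $\gamma_j=2\beta|j-j_0|$. Keep the row with $\alpha_i=0$ exactly, as one rank-one term. Split the other rows into $O(\log n)$ groups with $\bar\alpha/2<\alpha_i\leq\bar\alpha$, where $\bar\alpha$ is a power of two. In each group,
\begin{equation}\label{eq:poisson}
e^{-\alpha_i\gamma_j}=\sum_{t=0}^\infty\Bigl(1-\frac{\alpha_i}{\bar\alpha}\Bigr)^t\cdot e^{-\bar\alpha\gamma_j}\frac{(\bar\alpha\gamma_j)^t}{t!}.
\end{equation}
Retain the terms with $t<k$, and call the resulting matrix $\widetilde H$. The second factors in \eqref{eq:poisson} sum to one, so the discarded terms sum to at most $2^{-k}$. The term with $t=0$ is at least $e^{-2\alpha_i\gamma_j}$. Since $H_{ij_0}H_{i_0j}\leq1$, we obtain
$$
\max\{H_{ij}^2,\ H_{ij}-2^{-k}\}\leq\widetilde H_{ij}\leq H_{ij}\leq1.
$$

Each retained term is a nonnegative rank-one matrix. Thus $\widetilde H=CC'$ with nonnegative factors that have $O(kn\log^2n)$ nonzero entries. Delete zero terms and rescale the others so that $C'$ is stochastic. The row sums $\Sigma_i$ of $\widetilde H$ are at least one, because $\widetilde H_{ij}=1$ wherever $H_{ij}=1$. Dividing row $i$ of both $H$ and $\widetilde H$ by $\Sigma_i$ therefore preserves the last inequalities. Take $P=\operatorname{diag}(\Sigma)^{-1}C$, $P'=C'$, and $w_i'=\bar w_i+\log\Sigma_i$.
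\end{proof}

\begin{proposition}[Sparse Markov minorant]\label{prop:chain}
Let $v\in\R^X$ and $0<\theta\leq\frac12$. In $O(N\log^2N\log(d/\theta))$ operations one can compute $u\in\R^X$ and the nonzero entries of stochastic matrices $P_1,\ldots,P_{2d}$ with the following property. The kernels
$$
\widetilde Q:=P_1\cdots P_{2d},\qquad Q(x,y):=e^{(v(y)-u(x)-c(x,y))/\sigma}
$$
satisfy, for all $x,y\in X$,
\begin{equation}\label{eq:chain}
\max\{Q(x,y)^2,\ Q(x,y)-\theta\}\leq\widetilde Q(x,y)\leq Q(x,y).
\end{equation}
\end{proposition}
\begin{proof}
Set $w_d=v/\sigma$, $\beta=h^2/\varepsilon$, and $k=\lceil\log_2(d/\theta)\rceil$. For $l=d,\ldots,1$, apply Lemma~\ref{lem:line} to $w_l$ on every grid line parallel to axis $l$. The outputs define $w_{l-1}\in\R^X$ and block matrices $P_{2l-1},P_{2l}$. Set $u=\sigma w_0$.

Exactly one sequence of cells leads from $x$ to $y$ and changes only coordinate $l$ at step $l$. Along it, the $d$ factors $K$ in \eqref{eq:line} multiply to $Q(x,y)$, and the $d$ factors $PP'$ multiply to $\widetilde Q(x,y)$. All factors lie in $[0,1]$, so the two products differ by at most $d2^{-k}\leq\theta$. The other two bounds are preserved under multiplication. The operation count uses $d\log n=\log N$.
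\end{proof}

\subsection{A network model of the dual objective}

Fix a species and omit its index. The chain of Proposition~\ref{prop:chain} moves through a graph with layers $0,\ldots,\ell$, where $\ell=2d$. The first and last layers are copies of $X$. Start the chain with law $a$, and let $\mu_e$ be the probability that it uses edge $e$. Keep the edges with $\mu_e>0$, and define
\begin{equation}\label{eq:edge}
g_e(t):=\max_{0\leq\nu\leq1}\Bigl\{\nu t-\sigma\Bigl(\nu\log\frac{\nu}{\mu_e}-\nu+\mu_e\Bigr)\Bigr\}.
\end{equation}
This function equals $\sigma\mu_e(e^{t/\sigma}-1)$ for $t\leq\sigma\log(1/\mu_e)$ and continues with slope one. It is convex and $1$-Lipschitz, vanishes at zero, and is at most $\sigma\mu_e(e^{t/\sigma}-1)$ everywhere. For a potential $\pi$ on the nodes, with restriction $\pi_l$ to layer $l$, set
$$
\mathcal M(\pi):=\langle a,u+\pi_0\rangle+\sum_eg_e\bigl(\pi(e^+)-\pi(e^-)\bigr).
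$$

The entropy of a law on paths is not a sum of edge costs, so $\mathcal M$ does not represent $T^*$ exactly. The next lemma shows that a step of length $1/(4\ell)$ compensates for this.

\begin{lemma}[Two-sided comparison]\label{lem:comparison}
For every $b\in\R^X$, there is a potential $\pi$ with
\begin{equation}\label{eq:lower}
\pi_\ell=b,\qquad\|\pi\|_\infty\leq\|b\|_\infty,\qquad\mathcal M(\pi)\leq T^*(v+b).
\end{equation}
Conversely, every potential $\pi$ satisfies
\begin{equation}\label{eq:upper}
T^*\Bigl(v+\frac{\pi_\ell}{4\ell}\Bigr)\leq\mathcal M(0)+\frac{\mathcal M(\pi)-\mathcal M(0)}{4\ell}+\sigma N\sqrt\theta.
\end{equation}
\end{lemma}
\begin{proof}
Exponentials and logarithms of vectors are taken entrywise. We have $\mathcal M(0)=\langle a,u\rangle$ and
$$
T^*(v+b)=\mathcal M(0)+\sigma\langle a,\log(Qe^{b/\sigma})\rangle.
$$
Put $\Sigma=\widetilde Qe^{b/\sigma}$ and $\varphi(b)=\sigma\langle a,\log\Sigma\rangle$.

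For \eqref{eq:lower}, set $\pi_\ell=b$ and $e^{\pi_{l-1}/\sigma}=P_le^{\pi_l/\sigma}$. The matrices are stochastic, so $\|\pi\|_\infty\leq\|b\|_\infty$. The terms $\mu_e(e^{(\pi(e^+)-\pi(e^-))/\sigma}-1)$ sum to zero over the edges leaving any node. Hence $\mathcal M(\pi)\leq\mathcal M(0)+\varphi(b)$, which is at most $T^*(v+b)$ because $\widetilde Q\leq Q$.

For \eqref{eq:upper}, take $b=\pi_\ell/\ell$. By \eqref{eq:chain},
$$
Q(x,y)-\widetilde Q(x,y)\leq\min\{\theta,Q(x,y)\}\leq\sqrt{\theta Q(x,y)}\leq\sqrt\theta\,\widetilde Q(x,y)^{1/4}.
$$
Together with Jensen's inequality for the stochastic kernel $\widetilde Q$, this gives
$$
\bigl(Qe^{b/(4\sigma)}\bigr)(x)\leq\Sigma(x)^{1/4}+\sqrt\theta\sum_y\bigl(\widetilde Q(x,y)e^{b(y)/\sigma}\bigr)^{1/4}\leq(1+N\sqrt\theta)\,\Sigma(x)^{1/4}.
$$
Therefore
\begin{equation}\label{eq:quarter}
T^*(v+b/4)\leq\mathcal M(0)+\tfrac14\varphi(b)+\sigma N\sqrt\theta.
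\end{equation}

Let $\mathbb P$ be the law of the path $(\xi_0,\ldots,\xi_\ell)$ of the chain. Let $\mathbb P'$ have density $e^{b(\xi_\ell)/\sigma}/\Sigma(\xi_0)$ with respect to $\mathbb P$. Then $\mathbb P'$ also starts with law $a$, and
$$
\varphi(b)=\mathbb E'b(\xi_\ell)-\sigma\KL(\mathbb P'\|\mathbb P),
$$
where $\KL$ is the relative entropy. Let $\nu_e$ be the probability of edge $e$ under $\mathbb P'$. Relative entropy does not increase when a path is replaced by its $l$th edge. Summing over $l$ gives
$$
\sum_e\Bigl(\nu_e\log\frac{\nu_e}{\mu_e}-\nu_e+\mu_e\Bigr)\leq\ell\KL(\mathbb P'\|\mathbb P).
$$
Telescoping along the path gives
$$
\ell\,\mathbb E'b(\xi_\ell)=\langle a,\pi_0\rangle+\sum_e\nu_e\bigl(\pi(e^+)-\pi(e^-)\bigr).
$$
The last three displays and \eqref{eq:edge} yield $\ell\varphi(b)\leq\mathcal M(\pi)-\mathcal M(0)$. Substitution into \eqref{eq:quarter} proves \eqref{eq:upper}.
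\end{proof}

Now fix $p=(\psi,\Phi)$, and build $\mathcal M_s$ at $v_s=-z_s\psi_s$ for each species. Let $\omega$ be a potential on the disjoint union of the $S$ layered graphs and $Z$. Write $\omega_s$ for its restriction to the graph of species $s$. Write $\bar\omega$ for its restriction to the last layers and $Z$, so that $\bar\omega$ has the same coordinates as $p$. The full model is
\begin{equation}\label{eq:model}
M_p(\omega):=\sum_s\mathcal M_s(-z_s\omega_s)+f_0(p+\bar\omega).
\end{equation}

\begin{corollary}[Global lower model]\label{cor:model}
Suppose $S\sigma N\sqrt\theta\leq\eta$. For every $p'$, there is an $\omega$ with $\bar\omega=p'-p$, $\|\omega\|_\infty\leq\|p'-p\|_\infty$, and $M_p(\omega)\leq f(p')$. Every $\omega$ satisfies
\begin{equation}\label{eq:model-upper}
f\Bigl(p+\frac{\bar\omega}{8d}\Bigr)\leq M_p(0)+\frac{M_p(\omega)-M_p(0)}{8d}+\eta.
\end{equation}
In particular, $M_p(0)\leq f(p)\leq M_p(0)+\eta$.
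\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:comparison} to each species with $\pi=-z_s\omega_s$, and use convexity of $f_0$ for \eqref{eq:model-upper}. For the last claim, take $p'=p$ and $\omega=0$.
\end{proof}

\subsection{The model step as a minimum-cost flow}

Add a ground node $o$ with $\omega(o)=0$, and regard each linear term in \eqref{eq:model} as an edge from $o$. Then $M_p-M_p(0)$ has the form
\begin{equation}\label{eq:tension}
G(\omega)=\sum_eG_e\bigl(\omega(e^+)-\omega(e^-)\bigr),\qquad G_e\text{ convex},\quad G_e(0)=0.
\end{equation}
We use the following result \cite[Theorem~1.1]{Det}. Consider a network with $m'$ arcs, integer demands and capacities of size at most $C_1$, and integer costs of size at most $C_2$. A deterministic algorithm finds an exact minimum-cost flow in time $(m')^{1+o(1)}\log C_1\log C_2$.

Halving the step once more allows us to replace each $G_e$ by a function with logarithmically many linear pieces.

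\begin{lemma}[Reduction to linear flows]\label{lem:flow}
Let the graph in \eqref{eq:tension} have at most $m'$ nodes and at most $m'$ edges. Let $D,D'$ be positive integers, and suppose each $G_e$ is $D'$-Lipschitz on $[-2D,2D]$. Let $\mathcal B$ be a nonempty box of potentials with integer endpoints in $[-D,D]$ and $\omega(o)=0$. For $0<\eta<1$, set $\Xi=2m'DD'/\eta$. One can find $\widehat\omega\in\mathcal B$ with
\begin{equation}\label{eq:flow}
2G(\widehat\omega/2)\leq\min_{\mathcal B}G+\eta
\end{equation}
by solving two minimum-cost flow problems with $O(m'\log\Xi)$ arcs and integer data of size $\Xi^{O(1)}$. The remaining work is $m'\log^{O(1)}\Xi$ operations and evaluations of the $G_e$.
\end{lemma}
\begin{proof}
Let $\zeta$ be the largest power of two with $m'(4D+2D')\zeta\leq\eta$. Let $H_e$ be the piecewise linear interpolant of $t\mapsto2G_e(t/2)$ at the points $0,\pm\zeta,\pm2\zeta,\pm4\zeta,\ldots$ in $[-4D,4D]$, with its outer pieces extended to infinity. It is convex and $D'$-Lipschitz. We claim that
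$$
2G_e(t/2)\leq H_e(t)\leq G_e(t)+2D'\zeta,\qquad|t|\leq2D.
$$
The first inequality follows from convexity. The second follows from the Lipschitz bounds if $|t|\leq\zeta$. If $t>\zeta$, choose an interpolation point $t'$ with $t'/2\leq t\leq t'$. Slopes of chords from the origin are monotone, so
$$
\frac{H_e(t)}t\leq\frac{H_e(t')}{t'}=\frac{G_e(t'/2)}{t'/2}\leq\frac{G_e(t)}t.
$$
The case $t<-\zeta$ follows by reflection.

Round the slopes of $H_e$ down to multiples of $\zeta$, keeping the value zero at the origin. This preserves convexity and changes $H_e$ by at most $2D\zeta$ on $[-2D,2D]$. By the choice of $\zeta$, any minimizer $\widehat\omega$ of the rounded sum over $\mathcal B$ satisfies \eqref{eq:flow}.

Replace the box constraints on $\omega(i)-\omega(o)$ by penalties with slope $m'(D'+1)+1$. These are exact, since projection onto the box strictly decreases the penalized objective at any point outside it. Up to a constant, this objective is
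\begin{equation}\label{eq:hinge}
\langle b,\omega\rangle+\sum_e\gamma_e\bigl(\omega(e^+)-\omega(e^-)-t_e\bigr)_+,\qquad\gamma_e\geq0,\quad\langle b,\one\rangle=0.
\end{equation}
The sum now has one arc for each breakpoint, and all data are multiples of $\zeta$. By linear programming duality, the minimum of \eqref{eq:hinge} is the negative of the minimum cost of a flow with net outflows $b$, capacities $\gamma_e$, and costs $t_e$. Scale the data by $1/\zeta$ and compute an optimal flow $\phi$.

It remains to find the potential. The residual network of $\phi$ has no negative cycle. Add a source joined to every node by an arc of cost zero, and let $\omega$ be the distance from this source. Then $\omega(e^+)-\omega(e^-)\leq t_e$ if $\phi_e<\gamma_e$, and the reverse inequality holds if $\phi_e>0$. By complementary slackness, $\omega-\omega(o)$ minimizes \eqref{eq:hinge}.

To compute the distances, send one unit from the source to every other node at minimum cost, with all capacities equal to $m'$. The flow along a shortest-path tree is feasible and has zero reduced cost with respect to $\omega$. Hence every optimal flow uses only arcs of zero reduced cost. Its support reaches every node from the source, so a graph search in the support gives $\omega$.
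\end{proof}

\subsection{The algorithm}

For $\|p\|_\infty\leq R+1$, define the box $\mathcal B_p$ by
$$
\lfloor-R-p_i\rfloor\leq\bar\omega_i\leq\lceil R-p_i\rceil
$$
on the coordinates of $p$, by $\omega(o)=0$, and by $|\omega(i)|\leq2R+1$ on the other nodes. With $D=2R+1$, Lemma~\ref{lem:flow} applies to $G=M_p-M_p(0)$ on this box. Indeed, the edge functions from the quadratic term are $4BD$-Lipschitz on $[-2D,2D]$, and all others are $B$-Lipschitz.

\begin{algorithm}[H]
\caption{Relaxed network method}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dual tolerance $\delta_0\in(0,1)$ and $p_0$ with $\|p_0\|_\infty\leq R$ (default $0$).
\STATE Set $\eta=\delta_0/(34d)$ and $\theta=\min\{(\eta/(S\sigma N))^2,\ \eta/(2SN)\}$.
\FOR{$k=0,1,\ldots$}
\STATE Build the chains $\widetilde Q_s$ and the model $M_{p_k}$ at $p_k$.
\STATE Compute $\omega_k\in\mathcal B_{p_k}$ by Lemma~\ref{lem:flow} with $G=M_{p_k}-M_{p_k}(0)$.
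\STATE Set $\mathcal G_k=2[M_{p_k}(0)-M_{p_k}(\omega_k/2)]$.
\STATE \textbf{if} $\mathcal G_k\leq32d\eta$ \textbf{then return} $\rho=(\widetilde Q_s^\top a_s)_{s=1}^S$ and $\widehat J=-M_{p_k}(0)$.
\STATE Set $p_{k+1}=p_k+\bar\omega_k/(16d)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The edge probabilities and the output $\rho$ come from one forward pass through each sparse chain. No dense kernel is formed.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Proof outline}

The lower-model property makes the computable quantity $\mathcal G_k$ an upper bound for the dual gap, up to $2\eta$. The relaxed step decreases $f$ by a fixed fraction of $\mathcal G_k$. These two facts give a global linear rate. Lemmas~\ref{lem:errors} and~\ref{lem:dual} convert the dual gap into primal errors with polynomial loss, which affects only logarithmic factors. Finally, a linear term can be absorbed into the functions $U_{s,y}$. The algorithm therefore serves as a GCG oracle for the larger regularizer $F+T$, and we use it to add further interactions.

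\subsection{Global linear convergence}

\begin{theorem}[A rate without curvature constants]\label{thm:rate}
Assume {\rm(A)}. Every iteration of Algorithm~\ref{alg:main} that does not return satisfies
\begin{equation}\label{eq:rate}
f(p_{k+1})-f^\star\leq\Bigl(1-\frac1{34d}\Bigr)\bigl(f(p_k)-f^\star\bigr).
\end{equation}
The algorithm returns after $O(d\log(mB/\delta_0))$ iterations. Its output satisfies $\rho\in\Delta^S$ and
\begin{equation}\label{eq:output}
|\widehat J-J^\star|\leq\delta_0,\qquad\|\rho-\rho^\star\|_1\leq\sqrt{2S\delta_0/\sigma}+\delta_0.
\end{equation}
\end{theorem}
\begin{proof}
The box gives $\|p_k+\bar\omega_k\|_\infty\leq R+1$. Since $p_{k+1}$ is a convex combination of this point and $p_k$, all iterates satisfy $\|p_k\|_\infty\leq R+1$.

Apply Corollary~\ref{cor:model} with $p'=p^\star$. By Lemma~\ref{lem:dual}, the resulting potential lies in $\mathcal B_{p_k}$. Thus the minimum of $M_{p_k}$ on this box is at most $f^\star$, and \eqref{eq:flow} gives $-\mathcal G_k\leq f^\star-M_{p_k}(0)+\eta$. Since $f(p_k)\leq M_{p_k}(0)+\eta$, we obtain the certificate
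\begin{equation}\label{eq:certificate}
f(p_k)-f^\star\leq\mathcal G_k+2\eta.
\end{equation}
Next, \eqref{eq:model-upper} with $\omega=\omega_k/2$ gives
$$
f(p_{k+1})\leq M_{p_k}(0)-\frac{\mathcal G_k}{16d}+\eta\leq f(p_k)-\frac{\mathcal G_k}{16d}+\eta.
$$

Suppose $\mathcal G_k>32d\eta$. Then $f$ decreases by at least $\mathcal G_k/(32d)$, while \eqref{eq:certificate} gives $f(p_k)-f^\star\leq\frac{17}{16}\mathcal G_k$. This proves \eqref{eq:rate}. The decrease also exceeds $\eta$, so the algorithm must return once the gap is at most $\eta$. The initial gap is at most $(mB)^{O(1)}$, because $f$ is $(mB)^{O(1)}$-Lipschitz on $\{\|p\|_\infty\leq R\}$. The iteration bound follows.

At termination, \eqref{eq:certificate} gives $f(p_k)-f^\star\leq34d\eta=\delta_0$. Together with $f(p_k)-\eta\leq M_{p_k}(0)\leq f(p_k)$, this bounds $|\widehat J-J^\star|$. By \eqref{eq:chain}, the row sums of $Q$ lie in $[1,1+N\theta]$. Each normalized row of $Q$ is therefore within $2N\theta$ in $\ell^1$ of the corresponding row of $\widetilde Q$. Hence $\sum_s\|\rho_s-\nabla T_s^*(v_s)\|_1\leq2SN\theta\leq\eta$. Now \eqref{eq:recovery} and the Cauchy--Schwarz inequality give the second bound in \eqref{eq:output}.
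\end{proof}

\subsection{Almost-linear complexity}

For a target accuracy $\delta\in(0,1)$, write $\Theta:=mB/\delta$.

\begin{theorem}[Almost-linear JKO step]\label{thm:complexity}
Assume {\rm(A)}. A deterministic algorithm computes $\rho\in\Delta^S$ and $\widehat J\in\R$ with
$$
\|\rho-\rho^\star\|_1\leq\delta,\qquad J(\rho)-J^\star\leq\delta,\qquad|\widehat J-J^\star|\leq\delta
$$
in $m^{1+o(1)}\log^{O(1)}\Theta$ operations. It solves $O(d\log\Theta)$ linear minimum-cost flow problems, each with $O(m\log^4\Theta)$ arcs and integer data of $O(\log\Theta)$ bits. The implied constants do not depend on $d$ or $S$.
\end{theorem}
\begin{proof}
By \eqref{eq:output} and Lemma~\ref{lem:errors}, it suffices to run Algorithm~\ref{alg:main} with $\delta_0=\Theta^{-C}$ for a large absolute constant $C$. Then $1/\eta$, $1/\theta$, $D$, and $D'$ are at most $\Theta^{O(1)}$. Proposition~\ref{prop:chain} builds a model with $O(m\log^3\Theta)$ nodes and edges. Lemma~\ref{lem:flow} turns it into two flow problems of the stated size. By \cite{Det}, each takes $m^{1+o(1)}\log^{O(1)}\Theta$ operations. Theorem~\ref{thm:rate} bounds the number of iterations, and $d\leq\log_2m$.
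\end{proof}

\begin{remark}
The two bounds on objective values also hold for the unregularized step $\varepsilon=0$. On $\Delta^S$, the entropic term changes $J$ by at most $S\sigma\log N$. It is enough to solve the regularized problem with $\sigma=\delta/(2S\log N)$ to accuracy $\delta/2$.
\end{remark}

\begin{corollary}[Low-rank interactions]\label{cor:rank}
Assume {\rm(A)}, and let $A\in\R^{r\times SN}$ have entries of size at most $B$. The function $J(\rho)+\frac12|A\rho|^2$ can be minimized to accuracy $\delta$, in objective value and in $\ell^1$, in $m^{1+o(1)}(r\log\Theta)^{O(1)}$ operations.
\end{corollary}
\begin{proof}
For $\xi\in\R^r$, let $\rho(\xi)$ minimize $J(\rho)+\langle\xi,A\rho\rangle$, and set
$$
\chi(\xi):=\tfrac12|\xi|^2-\min_\rho\{J(\rho)+\langle\xi,A\rho\rangle\}.
$$
This function is $1$-strongly convex with gradient $\xi-A\rho(\xi)$. Its minimizer satisfies $\xi^\star=A\rho(\xi^\star)$. Hence $|\xi^\star|\leq\sqrt rSB$, and $\rho(\xi^\star)$ is the required minimizer.

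Theorem~\ref{thm:complexity} evaluates $\chi$ to any accuracy. By \cite[Theorem~4.3.13]{GLS}, a convex function with such an evaluation oracle can be minimized over a ball, to a prescribed accuracy, in oracle-polynomial time. Use the ball of radius $2rSB$ and accuracy $\eta=(r\Theta)^{-C}$. The number of queries, and the bit lengths of their points and accuracies, are then $(r\log\Theta)^{O(1)}$. The output satisfies $|\xi-\xi^\star|\leq\sqrt{2\eta}$. Strong convexity of $T$ gives
$$
\|\rho(\xi)-\rho(\xi^\star)\|_1\leq\frac S\sigma\|A^\top(\xi-\xi^\star)\|_\infty\leq\frac{SB\sqrt{2r\eta}}{\sigma}.
$$
One more call computes $\rho(\xi)$ within $\eta$. The proof of Lemma~\ref{lem:errors} converts this $\ell^1$ bound into an objective bound, with an extra factor $r$. A large absolute constant $C$ gives accuracy $\delta$.
\end{proof}

\subsection{A global accelerated rate for further interactions}

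We now add a convex differentiable energy $F_1$ that is known only through its gradient. Suppose there are a seminorm on differences of states and a constant $L\geq1$ such that, for $\rho,\rho'\in\Delta^S$,
\begin{equation}\label{eq:seminorm}
\begin{aligned}
J\Bigl(\frac{\rho+\rho'}2\Bigr)&\leq\frac{J(\rho)+J(\rho')}2-\frac18\|\rho-\rho'\|^2,\\
F_1(\rho')&\leq F_1(\rho)+\langle\nabla F_1(\rho),\rho'-\rho\rangle+\frac L2\|\rho-\rho'\|^2.
\end{aligned}
\end{equation}
The outer iteration below is the averaging form of Nesterov's method \cite{Nesterov,Tseng}. Its oracle contains the internal energy and the field energy. These terms now supply strong convexity, whereas in \cite{CX} they add to the curvature.

\begin{theorem}[General convex interactions]\label{thm:outer}
Assume {\rm(A)} and \eqref{eq:seminorm}, with $L\leq B$ and $\|\nabla F_1\|_\infty\leq B$ on $\Delta^S$. Then $J+F_1$ can be minimized to accuracy $\delta$, in objective value and in $\ell^1$, with $O(\sqrt L\log\Theta)$ evaluations of $\nabla F_1$ and $\sqrt L\,m^{1+o(1)}\log^{O(1)}\Theta$ further operations.
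\end{theorem}
\begin{proof}
Set $\alpha=1/(2\sqrt L)$. We maintain an affine minorant $l_k$ of $F_1$ and write $j_k=\min(J+l_k)$. Theorem~\ref{thm:complexity} gives $\widehat\rho^k\in\Delta^S$ with $(J+l_k)(\widehat\rho^k)\leq j_k+\eta$. Let $l_0$ be any linearization of $F_1$ on $\Delta^S$, and set $\rho^0=\widehat\rho^0$. Let $t_k$ be the linearization of $F_1$ at $(1-\alpha)\rho^k+\alpha\widehat\rho^k$, and update
$$
l_{k+1}=(1-\alpha)l_k+\alpha t_k,\qquad\rho^{k+1}=(1-\alpha)\rho^k+\alpha\widehat\rho^{k+1}.
$$
Only the slopes of $l_k$ are needed. They are bounded by $B$, so each oracle problem satisfies {\rm(A)} with $2B$.

Put $d_k=\|\widehat\rho^{k+1}-\widehat\rho^k\|$. Convexity and the second inequality in \eqref{eq:seminorm} give
$$
(J+F_1)(\rho^{k+1})\leq(1-\alpha)(J+F_1)(\rho^k)+\alpha(J+t_k)(\widehat\rho^{k+1})+\tfrac18d_k^2.
$$
The first inequality, applied to $\widehat\rho^k$ and $\widehat\rho^{k+1}$, gives $(J+l_k)(\widehat\rho^{k+1})\geq j_k-\eta+d_k^2/4$. Since $1-\alpha\geq\frac12$, it follows that
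$$
j_{k+1}\geq(J+l_{k+1})(\widehat\rho^{k+1})-\eta\geq(1-\alpha)j_k+\alpha(J+t_k)(\widehat\rho^{k+1})+\tfrac18d_k^2-2\eta.
$$
Thus $\mathcal E_k:=(J+F_1)(\rho^k)-j_k$ satisfies $\mathcal E_{k+1}\leq(1-\alpha)\mathcal E_k+2\eta$. This quantity bounds the objective error because $l_k\leq F_1$. Moreover, $\mathcal E_0\leq4SB+\eta$. With $\eta=\alpha\delta/4$, the error is at most $\delta$ after $O(\sqrt L\log\Theta)$ iterations. For the $\ell^1$ bound, replace $\delta$ by $\min\{\delta,\sigma\delta^2/(2S)\}$ and use strong convexity of $T$.
\end{proof}

\section{Applications}\label{sec:applications}

In this section, a step has \emph{almost-linear cost} if it can be solved to accuracy $\delta$, in objective value and in $\ell^1$, within the operation count \eqref{intro:cost}. The integer $B$ bounds the data as in {\rm(A)}, together with the interaction strength and its reciprocal. Replacing $B$ by $(SNB)^{O(1)}$ does not change \eqref{intro:cost}. We write $\mathcal L_X$ for the Laplacian of the grid graph on $X$ with unit conductances.

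\subsection{Poisson--Nernst--Planck energy}

With no-flux boundary conditions, the cell-centered Poisson equation is
$$
\lambda^2h^{d-2}\mathcal L_X\Phi=q_0+\sum_sz_s\rho_s.
$$
The PNP energy is therefore \eqref{eq:energy} on the grid graph, with
$$
\iota_s(y)=y,\qquad\kappa_e=\lambda^2h^{d-2},\qquad U_{s,y}(t)=t\log t+V_s(y)t.
$$
The conjugates are explicit, and $|E|\leq dN$. Theorem~\ref{thm:complexity} gives the following result.

\begin{corollary}[PNP step]
The PNP step has almost-linear cost in every dimension and for any number of species. In particular, its cost is polylogarithmic in $\tau^{\pm1}$, $\varepsilon^{\pm1}$, $\lambda^{\pm1}$, and $1/\delta$.
\end{corollary}

The one- and three-dimensional PNP problems in \cite{CX} are the case $S=2$, $z=(1,-1)$, and $q_0=0$. A variable scalar permittivity changes only the conductances, so its contrast also enters polylogarithmically.

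\subsection{Granular media with a Gaussian kernel}

After rescaling the domain, the granular-media energy in \cite{CX} is the case $d=1$ of
\begin{equation}\label{eq:granular}
\sum_yU_y(\rho(y))+\frac\gamma2\sum_{x,y}e^{-|x-y|^2/(2\varsigma^2)}\rho(x)\rho(y),
\end{equation}
with quadratic $U_y$ and interaction strength $\gamma>0$.

\begin{corollary}[Granular-media step]
Fix $d$ and $\varsigma$. For any $U_y$ as in {\rm(A)}, the step with energy \eqref{eq:granular} has almost-linear cost.
\end{corollary}
\begin{proof}
For a multi-index $\alpha$, set
$$
A_\alpha(x)=\sqrt{\gamma/\alpha!}\,(x/\varsigma)^\alpha e^{-|x|^2/(2\varsigma^2)}.
$$
The exponential series gives $\gamma e^{-|x-y|^2/(2\varsigma^2)}=\sum_\alpha A_\alpha(x)A_\alpha(y)$, and hence $|A_\alpha|\leq\sqrt\gamma$. The terms with $|\alpha|\geq k$ sum to at most $\gamma(d/\varsigma^2)^k/k!$. Thus $k=O(\log\Theta)$ changes the objective by at most $\Theta^{-C}$ on $\Delta$, for any fixed $C$. Apply Corollary~\ref{cor:rank} with $r\leq k^d$ and a one-node field graph. Strong convexity of $T$ converts the objective error into an $\ell^1$ error.
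\end{proof}

\subsection{Riesz and screened interactions}

Consider the energy
\begin{equation}\label{eq:spectral}
\sum_{s,y}U_{s,y}(\rho_s(y))+\frac12\langle q,\widehat W(\mathcal L_X)q\rangle,\qquad q=q_0+\sum_sz_s\rho_s\in\R^X.
\end{equation}
The total charge is zero, and $\widehat W(\mathcal L_X)$ is defined to vanish on constants. We assume that the symbol $\widehat W:(0,\infty)\to(0,\infty)$ can be evaluated in $O(1)$ operations and that
\begin{equation}\label{eq:symbol}
\widehat W(t)\text{ is nonincreasing},\qquad t\widehat W(t)\text{ is nondecreasing}.
\end{equation}
The interaction strength is $\widehat W(1)$. The class contains the symbols $(t+t_*)^{-\alpha}$ with $t_*\geq0$ and $0\leq\alpha\leq1$, and their positive combinations. It includes Yukawa interactions and the spectral discretization of the Riesz energy that drives porous-medium flow with fractional pressure \cite{LMS}. In general, both the interaction matrix and its pseudoinverse are dense.

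\begin{theorem}[Interactions between the Dirac and Coulomb kernels]
Under \eqref{eq:symbol}, the step with energy \eqref{eq:spectral} has almost-linear cost.
\end{theorem}
\begin{proof}
We compare $\phi=1/\widehat W$ with a sum of resolvents, as is usual for fractional powers \cite{BP}. The nonzero eigenvalues of $\mathcal L_X$ lie in $[4/n^2,4d]$. Cover this interval by $k_0=O(\log N)$ intervals $[t_j,2t_j]$, with $t_j=2^{j+2}/n^2$ for $0\leq j<k_0$. Set
$$
\phi_0(t)=\sum_j\frac{c_jt}{t+t_j},\qquad c_j=3\phi(t_j).
$$
By \eqref{eq:symbol}, each term is at most $3\phi(t_j)\min\{1,t/t_j\}\leq3\phi(t)$. For $t\in[t_j,2t_j]$, the $j$th term is at least $\phi(t_j)t/t_j\geq\phi(t)$. Therefore $W=\widehat W(\mathcal L_X)$ and $W_0=\phi_0(\mathcal L_X)^\dagger$ satisfy
$$
W_0\preceq W\preceq3k_0W_0.
$$

Let $Z$ consist of $X$ and $k_0$ copies of $X$. Give the $j$th copy grid edges of conductance $c_j/t_j$. Join each cell of $X$ to its $j$th copy with conductance $c_j$. This graph is connected. Diagonalizing $\mathcal L_X$ shows that, for $\Phi\in\R^X$,
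$$
\min_{\Phi_j\in\R^X}\Bigl\{c_j|\Phi-\Phi_j|^2+\frac{c_j}{t_j}\langle\Phi_j,\mathcal L_X\Phi_j\rangle\Bigr\}
=\langle\Phi,c_j\mathcal L_X(\mathcal L_X+t_jI)^{-1}\Phi\rangle.
$$
Hence, for a neutral charge $q$ supported on $X$, its field energy is
$$
\max_{\Phi\in\R^X}\bigl\{\langle q,\Phi\rangle-\tfrac12\langle\Phi,\phi_0(\mathcal L_X)\Phi\rangle\bigr\}=\tfrac12\langle q,W_0q\rangle.
$$

Use this network in \eqref{eq:energy}, and set $F_1(\rho)=\frac12\langle q,(W-W_0)q\rangle$. Then $F_1$ is convex, and \eqref{eq:seminorm} holds with $\|\rho\|=|W_0^{1/2}\sum_sz_s\rho_s|$ and $L=3k_0$. The graph has $O(N\log^2N)$ edges. By \eqref{eq:symbol}, its conductances, their reciprocals, and $\nabla F_1$ are bounded by $(SNB)^{O(1)}$. A discrete cosine transform evaluates $\nabla F_1$ in $O(SN+N\log N)$ operations. Theorem~\ref{thm:outer} completes the proof.
\end{proof}

\subsection{General positive semidefinite kernels}

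Finally, add $F_1(\rho)=\frac12\langle\rho,W\rho\rangle$ to a network energy, where $W$ is any positive semidefinite matrix. Each outer iteration uses one product with $W$. For fixed $S$ and $d$ and a convolution kernel, this takes $O(N\log N)$ operations. The next result bounds the number of iterations.

\begin{proposition}[Uniform outer rates]
Theorem~\ref{thm:outer} applies, with $B$ large enough for its hypotheses, in each of the following cases.
\begin{enumerate}
\item If $U_{s,y}(t)=t\log t+V_s(y)t$ and the entries of $W$ have size at most $\Lambda$, one can take $L=1+S\Lambda$.
\item For the same $U_{s,y}$, suppose that the absolute row sums of $W$ are at most $N\Lambda$ and that the minimizer has cell masses at most $\bar\rho/N$, with $\bar\rho$ known. After a modification of $U_{s,y}$ that preserves the minimizer, one can take $L=1+\bar\rho\Lambda$.
\item Let $S=1$ and $a\leq\bar a/N$, with any $U_y$ as in {\rm(A)}. If $W$ is the restriction of a $C^2$ kernel on $[0,1]^d\times[0,1]^d$ with $\|\nabla_x\nabla_yW\|_2\leq\Lambda$, one can take
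$$
L=1+\Lambda\tau d\bar a\Bigl(\frac12+\frac h\varepsilon\Bigr).
$$
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case, use Pinsker's inequality and the norm $(\sum_s\|\rho_s\|_1^2)^{1/2}$.

In the second case, replace $t\log t$ for $t\geq\bar\rho/N$ by its second-order Taylor polynomial at $\bar\rho/N$. This can only increase the objective, and it leaves the value at the minimizer unchanged. The modified function has an explicit conjugate and second derivative at least $N/\bar\rho$. Since $\|W\|_2\leq N\Lambda$, the norm $(N/\bar\rho)^{1/2}\|\rho\|_2$ satisfies \eqref{eq:seminorm}.

In the third case, transport supplies the strong convexity. The argument is a discrete form of the bound on the integrated Laplacian of a Lipschitz convex function; related bounds are used in the stability theory of optimal transport \cite{CDM}. Fix $v$ and a grid line parallel to axis $l$, and let the coordinate $t$ of $x$ on this line vary over $\R$. Let $\mu(t)\in[0,1]$ and $\nu(t)$ be the mean and variance of $y_l$ under the law in \eqref{eq:conjugate}. Then $\mu'=2\nu/\varepsilon$. Increasing $t$ by $t'\geq0$ multiplies each probability by at least $e^{-2t'/\varepsilon}$, so $\nu(t+t')\geq e^{-2t'/\varepsilon}\nu(t)$. Integration gives
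$$
\mu(t+h)-\mu(t)\geq(1-e^{-2h/\varepsilon})\nu(t).
$$
The sum of $\nu$ over the cells of the line is therefore at most $(1-e^{-2h/\varepsilon})^{-1}\leq1+\varepsilon/(2h)$. There are $Nh$ lines for each axis, and $\Var_x(b)\leq\Lip(b)^2\sum_l\Var_x(y_l)$. By \eqref{eq:conjugate},
$$
\langle b,\nabla^2T^*(v)b\rangle\leq C_0\Lip(b)^2,\qquad C_0:=\tau d\bar a\Bigl(\frac12+\frac h\varepsilon\Bigr).
$$
By conjugacy, $T$ is $C_0^{-1}$-strongly convex in the norm $\|\rho\|_{\rm KR}=\max\{\langle b,\rho\rangle:\Lip(b)\leq1\}$ on vectors of zero mass. For such a vector, $x\mapsto\sum_yW(x,y)\rho(y)$ is $\Lambda\|\rho\|_{\rm KR}$-Lipschitz. Hence $\langle\rho,W\rho\rangle\leq\Lambda\|\rho\|_{\rm KR}^2$, and \eqref{eq:seminorm} holds in the norm $C_0^{-1/2}\|\cdot\|_{\rm KR}$.
\end{proof}

The first bound does not involve $h$, $\tau$, $\varepsilon$, or $\lambda$. The second covers singular kernels with bounded discrete $L^1$ norm. The third needs no diffusion and is uniform in $h$ and $\varepsilon$ as long as $h=O(\varepsilon)$.

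\section{Conclusion and future work}\label{sec:conclusion}

A JKO step with Coulomb, Riesz, or fixed-width Gaussian interaction can be solved to high accuracy in a number of operations that is almost linear in the size of its output. Large time steps, small regularization, and small Debye length cost only polylogarithmic factors. The proof rests on a sparse lower model that contains both transport and field and admits a step length depending only on the dimension.

The bounds count exact real operations, and we have not analyzed rounding errors outside the integer flow problems. The flow algorithm of \cite{Det} is not practical. The iteration bound of Theorem~\ref{thm:rate} holds with any exact flow solver, and its performance with standard solvers remains to be tested. For an arbitrary sparse positive semidefinite interaction, removing the factor $\sqrt L$ would give, by taking $\tau$ large, an almost-linear algorithm for sparse convex quadratic programming on the simplex. Nonconvex interactions, such as the attractive Keller--Segel energy, are not covered by the present argument.

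\end{document}
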